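# Sharp Sample Complexity for Learning Dictionaries from Incomplete Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n\times m$ dictionary, $m=O(n)$, from $k$-sparse combinations of its atoms when each entry is seen with probability $\rho$. For $k$ up to about $\rho\sqrt n$, Nguyen, Soni and Hegde obtained approximate recovery from $\widetilde O(mk/\rho^4)$ incomplete and $\widetilde O(m)$ complete samples. We obtain exact recovery in polynomial time from $\widetilde O(m/\rho)$ incomplete samples alone, which is optimal up to logarithms. We then extend exact recovery to $k$ up to about $\rho n$, using $\widetilde O(k^2/\rho^4)$ samples. The two bounds differ by a factor $1/\rho$ where their ranges meet. For noise-tolerant methods, we support this jump with a matching lower bound against low-degree polynomials.

## 1 Introduction

### 1.1 Motivation

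Dictionary learning seeks a set of atoms in which every data vector has a sparse representation. When sensors drop readings or measurements are costly, the learner sees only a random fraction $\rho$ of each vector.

Nguyen, Soni and Hegde [1] gave the first polynomial-time guarantee for this setting. Their theorem needs complete samples for initialization and stops at column error $O(\sqrt{k/n})$. It also leaves two large gaps. There are $mn$ unknowns and about $\rho n$ observations per sample, which suggests $m/\rho$ samples instead of $mk/\rho^4$. Likewise, $\rho n$ observations can determine a code with nearly $\rho n$ nonzeros, far more than $\rho\sqrt n$.

### 1.2 Our Contributions

We consider incoherent dictionaries with bounded spectral norm and small entries, and random $k$-sparse codes.

1. We give an algorithm that uses incomplete samples only. Its sample size does not depend on the target accuracy.

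**Theorem 1 (Informal, recovery).** *The dictionary can be recovered exactly in polynomial time from $\widetilde O(p^\star)$ incomplete samples, where*
$$p^\star=\begin{cases}m/\rho,& k\le \rho\sqrt n/\mathrm{polylog}(n),\\ k^2/\rho^4,& \rho\sqrt n/\mathrm{polylog}(n)<k\le \rho n/\mathrm{polylog}(n).\end{cases}$$
*The same number of samples gives column error $o(1)$ under Gaussian noise of unknown covariance and of strength comparable to the signal.*

2. We prove a lower bound for each branch.

**Theorem 2 (Informal, lower bounds).** *Every algorithm needs $\widetilde\Omega(m/\rho)$ samples. In the noisy model with $\rho\ge n^{-1/2}$ and $k\ge\rho\sqrt n\,\mathrm{polylog}(n)$, polynomials of polylogarithmic degree need $\widetilde\Omega(k^2/\rho^4)$ samples.*

For example, at $\rho=n^{-1/8}$ and $k=n^{1/4}$, the sample size falls from $n^{7/4}$ in [1] to the optimal $n^{9/8}$. As $k$ crosses $\rho\sqrt n$, $p^\star$ jumps from about $n/\rho$ to about $n/\rho^2$. This effect is absent for complete data. The sparsity range is nearly the largest in which codes can be decoded, since for $k>\rho n$ a typical sample has fewer equations than nonzero coefficients.

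Our logarithmic factors and running time are not optimized. The second lower bound concerns a restricted class of algorithms, and we do not prove it for noiseless data.

### 1.3 Techniques

We split one incomplete sample into four conditionally independent, unbiased *views*. The initialization estimates the span of the atoms used by each of a few *anchor* samples, and then intersects these spans.

Below sparsity $\rho\sqrt n$, the inner product of two incomplete samples reveals whether they share an atom. Thresholding it discards the irrelevant samples together with their variance, and this yields the rate $m/\rho$.

Above $\rho\sqrt n$ the test fails. We instead apply a polynomial of the fourth-cumulant operator to the anchor, with a fresh batch for each multiplication. The iterates can be very noisy in Frobenius norm. We introduce a norm, the *width*, which governs the error of the next multiplication, and show that the iteration reduces it.

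| Reference | Incomplete samples | Complete samples | Largest sparsity, up to logs | Column error |
|---|---|---|---|---|
| [2] | not handled | $\widetilde O(mk)$ | $\sqrt n$ | $O(\sqrt{k/n})$ |
| [3] | not handled | polynomial | $n$ | arbitrarily small |
| [1] | $\widetilde O(mk/\rho^4)$ | $\widetilde O(m)$ | $\rho\sqrt n$ | $O(\sqrt{k/n})$ |
| This paper, first branch | $\widetilde O(m/\rho)$ | none | $\rho\sqrt n$ | exact |
| This paper, second branch | $\widetilde O(k^2/\rho^4)$ | none | $\rho n$ | exact |

*Table 1: Polynomial-time guarantees for $m=O(n)$.*

### 1.4 Relation to Prior Work

The closest result is [1], and we know of no later published global guarantee that improves it in this model. Naumova and Schnass [4] learn from masked data by averaging signed residuals, and our first update is a variant of theirs. For complete data, exact local convergence is known [5, 6].

The overlap test comes from the clustering methods of [7, 8]. Reweighted covariances and convex projection of the iterates appear in [2]. Recovering spans and intersecting them is the strategy of Novikov and White [3]. These works all use complete samples. We also borrow mask splitting from the golfing scheme [9], iteration on an unfolded tensor from tensor PCA [10], and a complex form of Good's formula for cumulants [11].

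Our computational bound uses the framework of Schramm and Wein [12], with a conditioning step in the spirit of [13]. Related thresholds are known for independent component analysis [14] and for clustering with missing data [15].

### 1.5 Organization

Section 2 fixes the model. Sections 3 and 4 present the descent and the initialization, and Section 5 states the lower bounds. The appendices contain the proofs.

## 2 Preliminaries

**Notation.** The true dictionary is $A$, with columns $a_i$ and Gram matrix $G=A^TA$. An estimate $B$ has columns $b_i$, and $B_S$ is a column submatrix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $P_\Gamma$ for the projection onto coordinates $\Gamma$.

Fix constants $K\ge10$ and $c>0$, and let $n$ be large. For a sufficiently large constant $C_0$, put
$$L=\lceil\log n\rceil,\quad \lambda=L^{-C_0},\quad q=\frac km,\quad \beta=\frac q\rho,\quad \theta=\frac k{\rho\sqrt n},\quad \tau=\max(1,\theta).$$
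The relation $a\lesssim b$ means $a\le L^Cb$ with $C$ **independent of $C_0$**. The notation $\widetilde O$ may also hide powers of $1/\lambda$. "W.h.p." means with probability $1-n^{-\omega(1)}$. Running time counts real arithmetic operations.

**Definition 1 (Closeness).** $B$ is *$\delta$-close* if $\max_i\|b_i-a_i\|\le\delta$ after a signed permutation of its columns, which we suppress. It is *$\delta$-near* if also $\|B\|\le2K$ and $\|B\|_{\max}\le2L/\sqrt n$.

We observe independent copies of $(\Gamma,y)$, where
$$y=P_\Gamma z,\qquad z=Ax+w,$$
and $x,w,\Gamma$ are independent. The parameters $m,k,\rho,K,c$ are known.

**Assumption 1.** $n\le m\le Kn$, the columns of $A$ have unit norm, $\|A\|\le K$, and $\|A\|_{\max}\le L/\sqrt n$.

**Assumption 2.** $|G_{ij}|\le\mu/\sqrt n$ for $i\ne j$, where $1\le\mu\le\min(\lambda\sqrt n,\rho n)$.

**Assumption 3.** The support $S$ of $x$ is a uniform $k$-subset. The nonzero entries are independent copies of a centered, unit-variance variable $\xi$ with sub-Gaussian norm at most $K$ and $|\xi|\ge c$.

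**Assumption 4.** $\Gamma$ contains each coordinate independently with probability $\rho$, and $1\le k\le\lambda^2\rho n$.

**Assumption 5.** $w\sim N(0,\Sigma_w)$, where $\Sigma_w$ is unknown and $\|\Sigma_w\|\le Kq$.

The model of [1] has $w=0$. Its conditions imply Assumption 2 once $k$ exceeds a power of $\log n$. It states pairwise independence of the coefficients, but its proofs use centered independent ones. We drop its democracy assumption, which asks for incoherence on every large set of rows.

We will often use
$$q\le\beta\le\lambda^2,\qquad \beta\sqrt n\le\theta\le K\beta\sqrt n,\qquad \beta/\rho\le\theta^2,\qquad \rho n\ge1 .$$

## 3 An Exact Descent Algorithm

Given $B$, *encode* a sample as follows. Obtain $\hat x$ from $\rho^{-1}B^Ty$ by zeroing the entries of magnitude below $c/2$, and let $\hat S$ be its support. Let $\Pi$ be the orthogonal projector onto the range of $P_\Gamma B_{\hat S}$, and put $Q=P_\Gamma-\Pi$.

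If $w=0$ and $\hat S=S$, then $Qy=Q(A-B)x$. The residual therefore shrinks with the error, which removes the error floor. Let $p_0=\lceil\lambda^{-2}m/\rho\rceil$, and let $C_1$ be a large constant.

> **Algorithm 1 (Descent).** Input: a $\sqrt\lambda$-close matrix $B$. Set $\delta=3\sqrt\lambda$.
>
> *Phase I.* While $\delta>n^{-C_1}$:
> 1. Move each column by at most $2\delta/3$ so that $\|B\|\le2K$ and $\|B\|_{\max}\le2L/\sqrt n$.
> 2. Encode $p_0$ fresh samples and set $\displaystyle b_i\leftarrow b_i+\frac{\sum_s\mathrm{sgn}(\hat x_{s,i})\,Q_sy_s}{\rho\sum_s|\hat x_{s,i}|}$.
> 3. Normalize the columns and halve $\delta$.
>
> *Phase II.* Draw one batch of $p_0$ samples and repeat on it:
> 1. Encode the batch. Let $\tilde x_s$ minimize $\|y_s-P_{\Gamma_s}B\tilde x\|$ over vectors supported on $\hat S_s$.
> 2. Minimize $\sum_s\|Q_s(y_s-D\tilde x_s)\|^2$ over matrices $D$ with columns $d_i\perp b_i$.
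> 3. Set $B\leftarrow B+D$ and normalize the columns.

**Theorem 3.** *Suppose Assumptions 1–4 hold and $w=0$. Algorithm 1 uses $\widetilde O(m/\rho)$ samples and polynomial time per iteration. W.h.p., for all $t\ge0$, its $t$-th Phase II iterate is $n^{-(3/2)^t}$-close.*

The proof rests on one lemma for each phase.

**Lemma 1.** *If $B$ is $\delta$-near with $\delta\le3\sqrt\lambda$, then w.h.p. the Phase I update, after normalization, is $\delta/6$-close.*

**Lemma 2.** *W.h.p. over the Phase II batch, the following holds for all $\delta\le n^{-C_1}$. One iteration maps every $\delta$-close matrix with unit columns to a $\delta^{3/2}$-close matrix.*

## 4 An Initialization Algorithm

Let $\rho_1=1-(1-\rho)^{1/4}\in[\rho/4,\rho]$. For each observed coordinate, draw four Bernoulli($\rho_1$) bits conditioned on not all being zero. Give each unobserved coordinate four zeros. This produces independent Bernoulli($\rho_1$) masks $\Gamma_1,\dots,\Gamma_4$ with union $\Gamma$. The *views*
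$$u_j=\rho_1^{-1}P_{\Gamma_j}z,\qquad j=1,\dots,4,$$
are computable from the sample. Given $z$, they are independent with mean $z$.

From two independent samples, form $\zeta=z+\mathrm iz'$ and $v_j=u_j+\mathrm iu_j'$. A batch of $p_2=\lceil\tau^4/(\lambda q)^2\rceil$ such pairs defines a linear map on real $n\times n$ matrices,
$$\widehat{\mathcal T}(M)=\frac1{2\Lambda qp_2}\,\mathrm{Re}\sum_{s}(v_{1,s}^TMv_{2,s})\,v_{3,s}v_{4,s}^T .$$
Here $\Lambda=\Lambda(K)\ge2K^2\,\mathbb E\xi^4$ is a constant, and transposes do not conjugate.

The *filter* $\mathcal F(M)$ performs $L$ rounds. Each round sets $R\leftarrow M$, repeats $R\leftarrow R-\widehat{\mathcal T}(R)$ a total of $L$ times, and sets $M\leftarrow M-R$. After the last round, the filter returns $\widehat{\mathcal T}(M)$. Each of these $L^2+1$ calls has its own batch. The same batches serve all inputs, so $\mathcal F$ is linear.

> **Algorithm 2 (Initialization).** Draw $p_1=\lceil L^4/q\rceil$ anchors, with views $u_j^t$.
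>
> *Sketching step.* If $\theta\le\lambda$, draw $p_0$ more samples and set
> $$M^t=\frac1{qp_0}\sum_s\mathbf 1\{|\langle u_1^t,u_{1,s}\rangle|\ge c^2/2\}\,u_{3,s}u_{4,s}^T .$$
> If $\theta>\lambda$, let $M^t$ be $\mathcal F(u_1^t(u_2^t)^T)$ minus the average of this matrix over all anchors.
>
> *Intersection step.* Let $\Pi^t$ project onto the top $k$ eigenvectors of the symmetric part of $M^t$. Put $J=\lceil\log(2m)/\log(1/q)\rceil$. For each set of $J$ anchors, add their projectors. If exactly one eigenvalue exceeds $J-\frac12$, keep its unit eigenvector, unless it has absolute inner product above $\frac12$ with one already kept. Output the kept vectors.

**Theorem 4.** *Let $p^\star=m/\rho$ if $\theta\le\lambda$, and $p^\star=k^2/\rho^4$ otherwise. Under Assumptions 1–5, Algorithm 2 uses $\widetilde O(p^\star)$ incomplete samples and polynomial time. W.h.p. it returns a $\sqrt\lambda$-close matrix.*

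When $\theta>\lambda$, we have $m/\rho\le K\lambda^{-2}k^2/\rho^4$. Theorems 3 and 4 therefore give the main result.

**Corollary 1.** *Suppose Assumptions 1–4 hold and $w=0$. W.h.p., a single set of $\widetilde O(p^\star)$ incomplete samples yields, for every $\varepsilon\in(0,1/4)$, an $\varepsilon$-close matrix in time $\mathrm{poly}(n)\log\log(1/\varepsilon)$.*

Call $M$ a *sketch* of $U\subseteq[m]$ if $\|M-\sum_{i\in U}d_ia_ia_i^T\|\lesssim\lambda$ for some numbers $d_i\ge1/L$. Theorem 4 follows from the next three lemmas.

**Lemma 3.** *W.h.p. over the anchors, if every $M^t$ is a sketch of its anchor's support, the intersection step returns a $\sqrt\lambda$-close matrix. It examines $O(m^3)$ sets.*

**Lemma 4.** *If $\theta\le\lambda$, then w.h.p. every $M^t$ is a sketch of its anchor's support.*

**Lemma 5.** *The same holds if $\theta>\lambda$.*

## 5 Lower Bounds

Both bounds use $A=\epsilon/\sqrt n$, where $\epsilon$ is a uniform sign matrix, and a uniform sign $\xi$. Such an $A$ satisfies Assumptions 1 and 2 w.h.p., with $\mu=L$.

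**Theorem 5.** *Let $w=0$ and $p\le m/(20\rho\log_2(k+1))$. Any estimator given $p$ samples, even together with their codes, is $\frac12$-close with probability $o(1)$.*

For the computational bound, take $m=n$, condition on $\|A\|\le3$, and let $\Sigma_w=q(10I-AA^T)$. This noise satisfies Assumption 5 and makes the covariance of $z$ uninformative. The target must not depend on the order or signs of the atoms, so we take
$$\vartheta=n^{-1/2}\sum_i\epsilon_{1i}\epsilon_{2i}\epsilon_{3i}\epsilon_{4i}=n^{3/2}\Big(\sum_ia_i^{\otimes4}\Big)_{1234},\qquad \mathbb E\vartheta^2=1\pm e^{-\Omega(n)} .$$

**Theorem 6.** *There is an absolute constant $C$ with the following property. Suppose $D\ge2$ and*
$$\rho\ge n^{-1/2},\qquad D^C\rho\sqrt n\le k\le\rho n,\qquad p\le D^{-C}k^2/\rho^4 .$$
*Let $f$ be a polynomial of degree at most $D$ in the observed entries of $p$ samples, with coefficients depending arbitrarily on the masks. Then $\mathbb E(f-\vartheta)^2\ge1-O(1/n)$.*

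Recovering the dictionary does solve this estimation problem. For $\delta$-near $B$, expanding the square gives $\|\sum_i(b_i^{\otimes4}-a_i^{\otimes4})\|_F^2=O((\lambda+\delta)^2n)$. By symmetry among the rows, Algorithm 2 followed by step 1 of Phase I estimates $\vartheta$ with mean squared error $o(1)$. Theorems 4 and 6 thus match up to logarithms when $D$ is polylogarithmic.

## References

[1] T. Nguyen, A. Soni, C. Hegde. On learning sparsely used dictionaries from incomplete samples. arXiv:1804.09217.

[2] S. Arora, R. Ge, T. Ma, A. Moitra. Simple, efficient, and neural algorithms for sparse coding. COLT 2015.

[3] A. Novikov, S. White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.

[4] V. Naumova, K. Schnass. Dictionary learning from incomplete data. arXiv:1701.03655.

[5] A. Agarwal, A. Anandkumar, P. Jain, P. Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. arXiv:1310.7991.

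[6] S. Rambhatla, X. Li, J. Haupt. NOODL: Provable online dictionary learning and sparse coding. arXiv:1902.11261.

[7] S. Arora, R. Ge, A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. COLT 2014.

[8] A. Agarwal, A. Anandkumar, P. Netrapalli. A clustering approach to learn sparsely-used overcomplete dictionaries. arXiv:1309.1952.

[9] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? J. ACM, 2011.

[10] E. Richard, A. Montanari. A statistical model for tensor PCA. NeurIPS 2014.

[11] I. J. Good. A new formula for cumulants. Math. Proc. Cambridge Philos. Soc., 1975.

[12] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. arXiv:2008.02269.

[13] B. Even, C. Giraud, N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint, 2025.

[14] A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

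[15] B. Even. Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565.

[16] R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator: an analysis via matrix concentration inequalities. arXiv:1109.1637, Appendix A.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[18] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab., 2013.

[19] J. Tropp. Norms of random submatrices and sparse approximation. C. R. Math., 2008.

[20] V. Leonov, A. Shiryaev. On a method of calculation of semi-invariants. Theory Probab. Appl., 1959.

[21] D. Brillinger. The calculation of cumulants via conditioning. Ann. Inst. Statist. Math., 1969.

[22] V. Féray. Weighted dependency graphs. Electron. J. Probab., 2018.

## A Concentration Tools

Write $X\prec a$ if $(\mathbb E|X/a|^r)^{1/r}\le(rL)^C$ for all $r\ge2$, with $C$ independent of $C_0$. Then $|X|\lesssim a$ with probability at least $1-e^{-L^2}$. The relation is preserved by sums, by products of boundedly many factors, and by maxima of polynomially many terms. It also survives conditioning on an event of probability $n^{-O(1)}$. All dimensions and sample sizes below are polynomial in $n$. We use three facts.

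**(F1) Matrix Rosenthal inequality [16].** Let $Z_s$ be independent matrices with $\|Z_s\|\prec R$. If $\sum_s\mathbb EZ_sZ_s^*$ and $\sum_s\mathbb EZ_s^*Z_s$ have norm at most $v$, then
$$\Big\|\sum_s(Z_s-\mathbb EZ_s)\Big\|\prec\sqrt v+R .$$
In particular, for fixed $Z_i\succeq0$ and a Bernoulli set $V$ of density $\lesssim q$,
$$\Big\|\sum_{i\in V}Z_i\Big\|\prec q\Big\|\sum_iZ_i\Big\|+\max_i\|Z_i\|.\tag{1}$$
Scalar sums over a uniform $k$-subset obey the same moment bounds as sums over $k$ independent draws [17, Theorem 4].

**(F2) Hanson–Wright inequality [18].** If $g$ has independent centered entries of bounded sub-Gaussian norm, then $g^TNg-\mathbb Eg^TNg\prec\|N\|_F$ and $\|Ng\|\prec\|N\|_F$. This covers bilinear forms in two independent vectors.

**(F3)** If $X\prec a$, $Y\ge0$, $\mathbb EY\le b$ and $\mathbb EY^2\le n^{O(1)}b^2$, then $\mathbb E|X|Y\lesssim ab$. This is Hölder's inequality with exponent $L$, followed by interpolation between the first two moments of $Y$.

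The next lemma is a standard decoupling estimate; compare [19].

**Lemma 6.** *Let $V\subseteq[m]$ have size at most $Lk$ and be uniform given its size. Let $Z$ have zero diagonal, with rows and columns of norm at most $\varrho$. Then*
$$\|Z_{VV}\|\prec\sqrt q\,\|Z\|+\|Z\|_{\max},\qquad \|Z_{VV}\|_F\prec q\|Z\|_F+\sqrt q\,\varrho+\|Z\|_{\max}.$$

*Proof.* Both norms increase with $V$. A Bernoulli($Lq$) set has at least $Lk$ elements with probability at least $\frac12$. We may therefore replace $V$ by such a set, losing a factor 2 in each moment.

After padding with zeros, $Z_{VV}=4\,\mathbb E_TZ_{V\cap T,V\setminus T}$ for a uniform $T\subseteq[m]$. By convexity and monotonicity, it suffices to bound $Z_{V_1V_2}$ for independent Bernoulli sets. Apply (1) to the columns in $V_2$, using their outer products for the operator norm and their squared norms for the Frobenius norm. Then apply (1) again to get $\|Z_{V_1,j}\|^2\prec q\|Z_{\cdot,j}\|^2+\|Z\|_{\max}^2$ and $\|Z_{V_1,\cdot}\|_F^2\prec q\|Z\|_F^2+\varrho^2$. ∎

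**Lemma 7.** *Let $u$ be a view or $y/\rho$. Let $B$ be $\delta$-near with $0\le\delta\le1$, and let $V$ be as in Lemma 6.*

*(a) $\|z\|_\infty\prec\sqrt q$, $\ \|u\|^2\prec\beta n$, $\ \|\mathbb Ezz^T\|\lesssim q$ and $\|\mathbb Euu^T\|\lesssim\beta$.*

*(b) For fixed $f$, we have $\langle f,z\rangle\prec\|f\|$ and $\langle f,u-z\rangle\prec\sqrt\beta\|f\|+\sqrt{\beta/\rho}\,\|f\|_\infty$. In the second bound, $f$ may depend on $z$ and on independent masks.*

*(c) $\|B^Tu-x\|_\infty\prec\lambda+\delta$.*

*(d) $\|B_V^TB_V-I\|\prec\lambda+\delta$ and $\|\rho^{-1}B_S^TP_\Gamma B_S-I\|\prec\lambda+\delta$.*

*Proof.* Given $S$, the variable $\langle f,z\rangle$ is sub-Gaussian with variance proxy $O(\|A_S^Tf\|^2+q\|f\|^2)$. This gives the first bounds in (a) and (b). The mask has size $\prec\rho n$, which bounds $\|u\|$. Also $\mathbb Ezz^T=qAA^T+\Sigma_w$, and passing to $\mathbb Euu^T$ only multiplies the diagonal by $O(1/\rho)$. The second bound in (b) is (F1) applied to the mask.

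For (c), write
$$\langle b_i,u\rangle-x_i=\langle b_i,u-z\rangle+\langle b_i-a_i,z\rangle+\langle a_i,w\rangle+\sum_{j\in S\setminus i}G_{ij}x_j .$$
Use (b), together with $\sum_{j\in S\setminus i}G_{ij}^2\prec q+\lambda^2$.

The first part of (d) is Lemma 6, since $\|B^TB-I\|_{\max}\le\lambda+3\delta$. The rows of $B_S$ have squared norm $\lesssim q$. Hence (F1) gives $\|B_S^T(\rho^{-1}P_\Gamma-I)B_S\|\prec\sqrt\beta+\beta$, which proves the second part. ∎

## B Analysis of Algorithm 1

### B.1 The update in Phase I

*Proof of Lemma 1.* By Lemma 7(c), w.h.p. every $\hat x_s$ has the sign pattern of $x_s$. We may therefore analyze the sums with true supports and signs.

We first show that
$$\bar Q_i:=\rho^{-1}\mathbb E[Q\mid i\in S]\quad\text{satisfies}\quad\|\bar Q_i-(I-a_ia_i^T)\|\lesssim\lambda+\delta.\tag{2}$$
By Lemma 7(d), w.h.p. $\Pi$ and $\rho^{-1}P_\Gamma B_SB_S^TP_\Gamma$ agree in the semidefinite order up to factors $1\pm L^C(\lambda+\delta)$. Both are polynomially bounded, so the exceptional event is negligible. With $\Psi=\mathbb E[B_SB_S^T\mid i\in S]$, we have
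$$\rho^{-2}\,\mathbb E[P_\Gamma B_SB_S^TP_\Gamma\mid i\in S]=\Psi+(\rho^{-1}-1)\,I\circ\Psi .$$
Here $\|\Psi-b_ib_i^T\|\lesssim q$ and $\|I\circ\Psi\|\lesssim q$. Since $\mathbb EP_\Gamma=\rho I$, this proves (2).

Let $Z=\mathrm{sgn}(x_i)\,Q(A-B)x$. The other coefficients are centered and independent of $x_i$ given $S$, so
$$\mathbb EZ=q\rho\,\mathbb E|\xi|\;\bar Q_i(a_i-b_i).$$
Moreover, $\mathbb E\|Z\|^2\le q\rho k\delta^2$ and $\|Z\|\prec\sqrt k\,\delta$. As $q\rho p_0\ge k/\lambda^2$, (F1) gives $\|\sum_s(Z_s-\mathbb EZ)\|\prec q\rho p_0\,\lambda\delta$.

By (F1) and Lemma 7(c), w.h.p. $\sum_s|\hat x_{s,i}|$ equals $qp_0\mathbb E|\xi|$ up to relative error $\lesssim\lambda+\delta$. Thus, up to error $\lesssim(\lambda+\delta)\delta$, the updated column is
$$b_i+(I-a_ia_i^T)(a_i-b_i)=\langle a_i,b_i\rangle a_i .$$
After normalization the error is at most $\delta/6$, provided $C_0$ is large. ∎

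### B.2 Convergence on a fixed batch

*Proof of Lemma 2.* Let $Q_s^\circ$ be the residual projector formed from $A$ and the true support. Consider the quadratic form $D\mapsto\|Q^\circ Dx\|^2$ on the space $\{D:d_i\perp a_i\text{ for all }i\}$. It is positive semidefinite, with norm at most $\|x\|^2\prec k$. By (2) with $B=A$, its mean is $q\rho\sum_id_i^T\bar Q_id_i=(1+o(1))q\rho\|D\|_F^2$.

By (F1) and (F3), the sum of $p_0$ copies deviates from its mean by $\prec\sqrt{kq\rho p_0}+k\le2\lambda q\rho p_0$. Hence w.h.p., on this space,
$$\sum_s\|Q_s^\circ Dx_s\|^2\ge\|D\|_F^2.\tag{3}$$
W.h.p. every sample also satisfies $\|x_s\|\le n$, $\|\rho^{-1}A^Ty_s-x_s\|_\infty\le c/4$ and $\sigma_{\min}(P_{\Gamma_s}A_{S_s})\ge\sqrt\rho/2$.

The rest is deterministic, and the exponents $O(1)$ do not depend on $C_1$. Let $B$ be $\delta$-close with unit columns. All supports are then correct, and $Q_s,\tilde x_s$ are within $n^{O(1)}\delta$ of $Q_s^\circ,x_s$. By (3), the map $D\mapsto(Q_sD\tilde x_s)_s$ has least singular value at least $\frac12$ on $\{D:d_i\perp b_i\}$.

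The matrix $\bar D$ with columns $a_i/\langle a_i,b_i\rangle-b_i$ lies in this space and has norm $n^{O(1)}\delta$. With $\bar x_{s,i}=\langle a_i,b_i\rangle x_{s,i}$, we have $Q_sy_s=Q_s\bar D\bar x_s$. Therefore $\|Q_s(y_s-\bar D\tilde x_s)\|\le n^{O(1)}\delta^2$, and the least-squares solution is within $n^{O(1)}\delta^2$ of $\bar D$. Normalizing $B+\bar D$ gives $A$. The new error is thus $n^{O(1)}\delta^2\le\delta^{3/2}$ for large $C_1$. ∎

*Proof of Theorem 3.* Suppose a Phase I round starts from a $\delta/3$-close matrix. The feasible set in step 1 is convex and contains a Frobenius ball of radius $\min(\delta/3,n^{-1/2})$ about $A$. The ellipsoid method therefore finds a feasible point in polynomial time, and that point is $\delta$-near. Lemma 1 restores the hypothesis for the next round. There are $O(L)$ rounds, after which Lemma 2 applies indefinitely. ∎

## C Analysis of Algorithm 2

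### C.1 The intersection step

*Proof of Lemma 3.* We have $J\le L$, $p_1\le q^{-3/2}$ and $q^{-J}\le2m/q\le2m^2$. Hence $p_1^J=O(m^3)$. By Lemma 7(d), w.h.p. the union $V$ of any $J$ anchor supports has $\|A_V^TA_V-I\|\lesssim\lambda$.

For an anchor with support $U$, the matrix $\sum_{i\in U}d_ia_ia_i^T$ has rank $k$, and its nonzero eigenvalues are at least $1/(2L)$. The Davis–Kahan theorem gives $\|\Pi^t-A_UA_U^T\|\lesssim\lambda$.

Let $o_i$ be the orthonormal columns of $A_V(A_V^TA_V)^{-1/2}$. A sum of $J$ projectors is within $\lesssim\lambda$ of $\sum_{i\in V}n_io_io_i^T$, where $n_i$ counts the supports containing $i$. The test therefore passes exactly when the supports have a single common index $i$. In that case the eigenvector is within $\lesssim\lambda$ of $\pm a_i$. By incoherence, the duplicate rule keeps one vector for each atom found.

W.h.p. each $i$ lies in at least $L^3$ anchor supports. Form $L^2$ disjoint groups of $J$ of these. Given which anchors contain $i$, each group independently has a second common index with probability at most $mq^J\le\frac12$. So w.h.p. every atom is found. ∎

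### C.2 Sketching below the threshold

*Proof of Lemma 4.* Mark the anchor with a superscript $0$, and let $U$ be its support. Applying (F1) to the product of the two masks gives
$$\langle u_1^0,u_1\rangle-\langle z^0,z\rangle\prec\beta\sqrt n+\beta/\rho\le2\lambda .$$
The terms of $\langle z^0,z\rangle$ that involve noise are $\prec\sqrt{qk}\le\lambda$. By (F2) and Lemma 6 with $V=U\cup S$,
$$(x^0)^T(G-I)x\prec q\sqrt m+\sqrt q+\lambda\lesssim\lambda .$$
Thus $\langle u_1^0,u_1\rangle-\langle x^0,x\rangle\prec\lambda$.

Let $\chi$ be the indicator in the definition of $M^t$. By Markov's inequality, w.h.p. the anchor is such that
$$\mathbf 1\{|S\cap U|=1\}\le\chi\le\mathbf 1\{S\cap U\ne\emptyset\}$$
fails with conditional probability at most $e^{-L^2/2}$. Fix such an anchor.

Each of the two bounding events has probability at most $qk$. Its intersection with $\{i\in S\}$ has probability $q(1-O(qk))$ for $i\in U$, and at most $q^2k$ for $i\notin U$. Since $\mathbb E[zz^T\mid S]=A_SA_S^T+\Sigma_w$ and $qk\le\lambda^2$, a semidefinite sandwich gives
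$$\mathbb E[\chi u_3u_4^T]=\mathbb E[\chi zz^T]=qA_UA_U^T+O(q\lambda^2)$$
in operator norm.

For a unit vector $f$, two uses of (F3) give
$$\mathbb E[\chi\|u_4\|^2\langle f,u_3\rangle^2]\lesssim\beta n\,(q+\beta qk)\lesssim\beta nq,$$
because $\beta k\le\theta^2\le1$. Each summand has norm $\prec\beta n$, and $\beta n/(qp_0)\le\lambda^2$. By (F1), $\|M^t-A_UA_U^T\|\prec\lambda$. A union bound over the anchors finishes the proof. ∎

### C.3 The filter in expectation

Define $\mathcal Ad=\sum_id_ia_ia_i^T$, so that $(\mathcal A^*M)_i=a_i^TMa_i$. The matrix $\mathcal A^*\mathcal A=G\circ G$ has row sums at most $K^2$. Hence $\|\mathcal Ad\|_F\le K\|d\|$. Also $\|\mathcal Ad\|\le K^2\|d\|_\infty$. Norms of operators on matrices refer to the Frobenius inner product.

Since $\mathbb E\zeta\zeta^T=0$, the tensor $\mathbb E\zeta^{\otimes4}$ is twice the fourth cumulant of $z$. Gaussian noise does not contribute to it. With $q_2=\frac{k(k-1)}{m(m-1)}$, the fourth cumulant of $x$ has entries
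$$(q\,\mathbb E\xi^4-3q_2)\mathbf 1\{a=b=i=j\}-(q^2-q_2)(\delta_{ab}\delta_{ij}+\delta_{ai}\delta_{bj}+\delta_{aj}\delta_{bi}).$$
Consequently, $\mathcal T=\mathbb E\widehat{\mathcal T}$ is self-adjoint and
$$\mathcal T(M)=\mathcal T_0(M)-\gamma'AA^T(M+M^T)AA^T,\qquad \mathcal T_0=\mathcal AH_0\mathcal A^*,\qquad H_0=\gamma I-\gamma'\mathbf 1\mathbf 1^T .$$
Here $\gamma=(\mathbb E\xi^4-3q_2/q)/\Lambda\in[\frac1{2\Lambda},\frac12]$ and $\gamma'=(q-q_2/q)/\Lambda\in[0,\frac1{\Lambda m}]$. In particular, $\|\mathcal T-\mathcal T_0\|=O(1/n)$ and $H_0\succeq-(3q/\Lambda)I$. Both operators have spectrum in an interval $\mathcal I=[-O(q),1]$.

Let $\phi(t)=1-(1-t)^L$, and let $\mathcal P=\{(1-t)^a\phi(t)^b:0\le a,b\le L\}$.

**Lemma 8.** *For $P\in\mathcal P$, we have $\|P(\mathcal T)\|\le2$ and $\|P(\mathcal T)-P(\mathcal T_0)\|\lesssim1/n$. Furthermore:*

*(a) $P(\mathcal T_0)=P(0)I+\mathcal AH_P\mathcal A^*$ with $\|H_P\|\lesssim1$.*

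*(b) $P(\mathcal T_0)(a_ia_i^T)=P(\gamma)a_ia_i^T+\mathcal Ad$ with $\|d\|\lesssim\mu/\sqrt n$.*

*Proof.* On $\mathcal I$ we have $|1-t|^a\le2$ and $|\phi|\le1$. This gives the first bound, and telescoping the products gives the second. It also gives $|P'|,|P''|\lesssim1$ on $\mathcal I$. Therefore the divided differences $P[s,t]$ and $P[r,s,t]$ are $\lesssim1$ in absolute value there.

For (a), write $P(t)=P(0)+P'(0)t+t^2P[0,0,t]$ and take
$$H_P=P'(0)H_0+H_0\mathcal A^*P[0,0,\mathcal T_0]\mathcal AH_0 .$$
For (b), we have $(\mathcal T_0-\gamma)(a_ia_i^T)=\mathcal Ad_0$, where
$$d_0=\gamma(G\circ G-I)e_i-\gamma'\Big(\sum_jG_{ij}^2\Big)\mathbf 1 .$$
Since $\sum_{j\ne i}G_{ij}^4\le K^2\mu^2/n$, we get $\|d_0\|=O(\mu/\sqrt n)$. Now use $P(t)-P(\gamma)=(P[0,\gamma]+tP[0,\gamma,t])(t-\gamma)$. ∎

### C.4 The error of one call

Define the *width* of a matrix by
$$\mathrm{wd}(M)=\|A^TMA\|_{\max}+\sqrt q\,\|\mathcal A^*M\|+\sqrt\beta\max_i\big(\|Ma_i\|+\|M^Ta_i\|\big)+\beta\|M\|_F .$$
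It is a norm, and
$$\mathrm{wd}(M)\lesssim\|M\|_F,\qquad \mathrm{wd}(\mathcal Ad)\lesssim\|d\|_\infty+\sqrt\beta\,\|d\|.\tag{4}$$

**Lemma 9.** *For fixed $M$, the weight $\psi(M)=v_1^TMv_2$ satisfies:*

*(a) $\mathbb E[|\psi(M)|^2\mid\zeta]\prec\mathrm{wd}(M)^2$.*

*(b) $\psi(M)\prec\mathrm{wd}(M)/\rho$ and $\psi(M)\prec\tau^2\|M\|_F$.*

*(c) $\mathbb E|\psi(M)|^2\lesssim q\|\mathcal A^*M\|^2+\beta^2\|M\|_F^2$.*

*Proof.* Given the supports $S,S'$, write $\zeta=Fg$ with $F=[A_S,\ \mathrm iA_{S'},\ \Sigma_w^{1/2},\ \mathrm i\Sigma_w^{1/2}]$ and $g$ as in (F2). By (F1) and (F2),
$$\|M\zeta\|\prec\|MF\|_F\prec\sqrt q\|M\|_F+\max_i\|Ma_i\|,\tag{5}$$
and likewise for $M^T$.

Put $d=\mathcal A^*M$. The conditional mean of $\zeta^TM\zeta$ is $\sum_{i\in S}d_i-\sum_{i\in S'}d_i$. This variable is centered, has variance at most $2q\|d\|^2$, and is $\prec\sqrt q\|d\|+\|d\|_\infty$. The fluctuation about it is $\prec\|F^TMF\|_F$.

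The blocks of $F^TMF$ that involve noise are $\lesssim\sqrt q(\|MF\|_F+\|M^TF\|_F)$. Up to phases, the other blocks are submatrices of $(A^TMA)_{VV}$ with $V=S\cup S'$. Bound its diagonal by (F1) and its off-diagonal part by Lemma 6. This gives
$$\zeta^TM\zeta\prec\mathrm{wd}(M),\qquad \mathbb E|\zeta^TM\zeta|^2\lesssim q\|d\|^2+q^2\|M\|_F^2.\tag{6}$$
The second bound follows by computing $\mathbb E\|F^TMF\|_F^2$ entry by entry.

Given $\zeta$, the entries of $v_1-\zeta$ and $v_2-\zeta$ are independent and centered. Their standard deviations are at most $\sigma=\|\zeta\|_\infty/\sqrt{\rho_1}\prec\sqrt\beta$, and their magnitudes are at most $\sigma/\sqrt{\rho_1}$. Put
$$\Phi(s)=|\zeta^TM\zeta|+s(\|M\zeta\|+\|M^T\zeta\|)+s^2\|M\|_F .$$
Expanding $\psi$ gives $\mathbb E[|\psi|^2\mid\zeta]\le\Phi(\sigma)^2$, and (F2) gives $\psi\prec\Phi(\sigma/\sqrt{\rho_1})$. Parts (a) and (b) now follow from (4)–(6) and $\beta/\rho\le\tau^2$. Part (c) follows from (6), (F3) and $\mathbb E\|M\zeta\|^2\lesssim q\|M\|_F^2$. ∎

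**Lemma 10.** *Fix $M$. Let $\Delta=\widehat{\mathcal T}(M)-\mathcal T(M)$ and $h=\lambda\,\mathrm{wd}(M)/\tau^2$. For $P\in\mathcal P$,*
$$\|\Delta\|\prec h\tau,\qquad \|\mathcal A^*P(\mathcal T)\Delta\|_\infty\prec h,\qquad \mathrm{wd}(P(\mathcal T)\Delta)\prec|P(0)|\,h\tau^2+h\tau .$$

*Proof.* The batch size gives
$$\frac1{q\sqrt{p_2}}\le\frac\lambda{\tau^2},\qquad \frac1{q\rho p_2}\le\frac{\beta\lambda^2}{\tau^4}.\tag{7}$$
Let $f$ be a unit vector. Conditional independence of the views, Lemma 9(a), Lemma 7(a) and (F3) give
$$\mathbb E\big[|\psi(M)|^2\|v_4\|^2|\langle f,v_3\rangle|^2\big]\lesssim\mathrm{wd}(M)^2\beta^2n\le\mathrm{wd}(M)^2\tau^2 .$$
Also $\|\psi(M)v_3v_4^T\|\prec\mathrm{wd}(M)\beta n/\rho$. So (F1) and (7) give $\|\Delta\|\prec h\tau$.

Next fix a matrix $N$. By Lemma 9 and (F3), the variable $\psi(M)\,v_3^TNv_4$ has second moment $\lesssim\mathrm{wd}(M)^2(q\|\mathcal A^*N\|^2+\beta^2\|N\|_F^2)$. It is also $\prec\mathrm{wd}(M)\tau^2\|N\|_F/\rho$. Therefore (F1) and (7) give
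$$\langle\Delta,N\rangle\prec h\big(\sqrt q\,\|\mathcal A^*N\|+\beta\|N\|_F\big)\lesssim h\sqrt\beta\,\|N\|_F.\tag{8}$$
Taking $N=P(\mathcal T)(a_ia_i^T)$ proves the second claim. Three other choices control the width:

- With $N=a_ia_j^T$, we get $\|A^T\Delta A\|_{\max}\prec h\sqrt\beta$, and hence $\sqrt q\|\mathcal A^*\Delta\|\prec h\tau$.
- With $N=e_la_i^T$ and $\sum_l\|\mathcal A^*(e_la_i^T)\|^2\le K^2$, we get $\|\Delta a_i\|\prec h(\sqrt q+\beta\sqrt n)\lesssim h\tau$. The same holds for $\Delta^T$.
- With $N=e_le_{l'}^T$ and $\sum_{l,l'}\|\mathcal A^*(e_le_{l'}^T)\|^2=m$, we get $\|\Delta\|_F\prec h(\sqrt k+\beta n)\lesssim h\beta n$.

Thus $\mathrm{wd}(\Delta)\prec h\tau^2$.

Finally, let $d=H_P\mathcal A^*\Delta$. Applying (8) with $N=\mathcal AH_P^Te_i$ gives $\|d\|_\infty\prec h\sqrt\beta$. Hence $\mathrm{wd}(\mathcal Ad)\prec h\tau$ by (4). The remainder $(P(\mathcal T)-P(\mathcal T_0))\Delta$ has Frobenius norm $\prec h\beta$. Lemma 8(a) now gives the last claim. ∎

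### C.5 Sketching above the threshold

**Lemma 11.** *For an anchor with code $x$, let $M_0=u_1u_2^T-\mathbb Ezz^T$. For $P\in\mathcal P$,*
$$\mathrm{wd}(P(\mathcal T)M_0)\prec|P(0)|\tau^2+\tau,\qquad \|\mathcal A^*\phi(\mathcal T)^LM_0-x\circ x\|_\infty\prec\lambda .$$

*Proof.* Lemma 7 gives $\|A^Tu_j\|_\infty\prec1$ and $\|u_j\|\prec\sqrt{\beta n}$. Hence
$$\|M_0\|_F\prec\beta n,\qquad\|\mathcal A^*M_0\|\prec\sqrt{\beta n},\qquad\mathrm{wd}(M_0)\prec\tau^2 .$$
It also gives $\|\mathcal A^*M_0-x\circ x\|_\infty\prec\lambda$. By Lemma 8, replacing $\mathcal T$ by $\mathcal T_0$ changes either claimed quantity by $\prec\beta$.

We show that, for fixed $d$,
$$\langle M_0,\mathcal Ad\rangle\prec\Big(1+\frac\beta{\rho\sqrt n}\Big)\|d\|.\tag{9}$$
Take $\|d\|=1$ and $N=\mathcal Ad$, and split
$$\langle M_0,N\rangle=(z^TNz-\mathbb Ez^TNz)+\langle Nu_2,u_1-z\rangle+\langle Nz,u_2-z\rangle .$$
The first term is $\prec1$, by (F2) given $S$ and (F1) for its conditional mean. Next, $\|Nu_2\|\le K\|A^Tu_2\|_\infty\prec1$. Each row of $N$ has norm at most $K\|A\|_{\max}\lesssim n^{-1/2}$, so Lemma 7(b) gives $\|Nu_2\|_\infty\prec(1+\sqrt{\beta/\rho})/\sqrt n$. The same bounds hold for $Nz$. Applying Lemma 7(b) to the last two terms proves (9).

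Now let $d=H_P\mathcal A^*M_0$. Then $\sqrt\beta\|d\|\prec\tau$. Since $\beta/(\rho\sqrt n)\le\tau/(\rho n)\le\tau$, applying (9) to the rows of $H_P$ gives $\|d\|_\infty\prec\tau$. Lemma 8(a) and (4) prove the first claim.

For the second, use Lemma 8(b) and (9). The resulting error is
$$\prec\frac\mu{\sqrt n}+\frac{\mu\beta}{\rho n}\le2\lambda,$$
and $0\le1-\phi(\gamma)^L\le Le^{-\gamma L}\le\lambda$. ∎

*Proof of Lemma 5.* First run the filter on $M_0$. Number its rounds $0,\dots,L-1$, and count the final call as round $L$, with input $M_L$. Let $W_j$ be the largest width of an input to a call in round $j$, and put $W_{-1}=0$. Each input is independent of the batch of its call. So w.h.p. the bounds of Lemmas 10 and 11 hold, with $\lesssim$ in place of $\prec$, for all calls and all $P\in\mathcal P$.

Without errors, a round applies $\phi(\mathcal T)$. Unrolling the recursion, an input in round $j$ has the form
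$$(I-\mathcal T)^a\phi(\mathcal T)^jM_0+\sum_{\text{earlier calls}}\pm P(\mathcal T)\Delta,\qquad P\in\mathcal P.\tag{10}$$
An error made in round $j-2$ or earlier has passed through a full round, so its polynomial has $P(0)=0$. Absorbing the number of calls into $\lesssim$, we obtain
$$W_j\lesssim\tau^2\mathbf 1\{j=0\}+\tau+\lambda(W_j+W_{j-1})+\frac\lambda\tau\max_{j'}W_{j'} .$$
For large $C_0$, this first gives $\max_jW_j\lesssim\tau^2$. It then gives $W_j\le W_{j-1}/3+L^C\tau$ for $j\ge1$. Since $\tau\le\sqrt n$, we conclude that $\mathrm{wd}(M_L)\lesssim\tau$.

Every call has $h\lesssim\lambda$. By (10), $\|\mathcal A^*M_L-x\circ x\|_\infty\lesssim\lambda$. As $\gamma'\|x\|^2\lesssim q$ w.h.p., it follows that
$$\|\mathcal T_0(M_L)-\gamma\mathcal A(x\circ x)\|\lesssim\lambda .$$
Using $\theta>\lambda$, we also have $\|(\mathcal T-\mathcal T_0)M_L\|\lesssim\tau/(\beta n)\lesssim1/(\lambda\sqrt n)\le\lambda$. The last call has error $\lesssim\lambda\,\mathrm{wd}(M_L)/\tau\lesssim\lambda$. Therefore w.h.p., for every anchor,
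$$\|\mathcal F(M_0)-\gamma\mathcal A(x\circ x)\|\lesssim\lambda .$$

By linearity, the common term $\mathcal F(\mathbb Ezz^T)$ cancels when Algorithm 2 subtracts the average. By (F1), the average of $x\circ x$ over the anchors has entries $\prec q$. Finally, $\gamma x_i^2\ge\gamma c^2\ge1/L$ on the support. So each $M^t$ is a sketch. ∎

*Proof of Theorem 4.* Lemmas 3–5 give correctness and the running time. We have $p_0+p_1=\widetilde O(m/\rho)$. If $\theta>\lambda$, then $\tau\le\theta/\lambda$, so $p_2=O(\lambda^{-6}k^2/\rho^4)$. The filter uses $2(L^2+1)p_2$ samples. ∎

## D Sample Complexity Lower Bounds

### D.1 Proof of Theorem 5

Condition on the codes, the masks and the estimator's randomness. With probability $1-o(1)$, at most $nm/(10\log_2(k+1))$ entries are observed. Each takes one of $k+1$ values, so the estimator has at most $2^{nm/10}$ possible outputs.

A vector in $\{\pm n^{-1/2}\}^n$ within distance $\frac12$ of a given vector disagrees with its signs in at most $n/4$ places. There are at most $2^{0.82n}$ such vectors. Each output is therefore $\frac12$-close to at most $m!\,2^m2^{0.82nm}$ dictionaries. The conditional success probability is at most $m!\,2^m2^{-0.08nm}=o(1)$. ∎

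### D.2 Proof of Theorem 6

Write $\kappa$ for joint cumulants. We use three known results.

- **Correlation bound [12, Theorem 2.2].** Suppose $Y$ is $V$ plus independent standard Gaussian noise, and $f$ has degree at most $D$. Then $(\mathbb Ef(Y)\vartheta)^2\le\mathbb Ef(Y)^2\sum_{|\alpha|\le D}\kappa(\vartheta,V_\alpha)^2/\alpha!$. Here $V_\alpha$ lists entries of $V$ with multiplicities $\alpha$. A target that is not a function of $V$ may be replaced by $\mathbb E[\vartheta\mid V]$, which changes neither side.
- **Product formula [20].** A joint cumulant of products is a sum, over partitions of the factors, of products of block cumulants. Only partitions whose blocks connect all the arguments occur.
- **Total cumulance [21].** A joint cumulant is the sum, over partitions of its arguments, of the joint cumulant of the blocks' conditional cumulants.

**Reduction to cumulants.** Scale the data by $q^{-1/2}$. Before masking, each column is standard Gaussian noise plus
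$$V_s=q^{-1/2}Ax_s+N(0,9I-AA^T).$$
Let $g_{is}\sim N(0,q)$ be independent, and define
$$\eta_{is}=x_{is}+\mathrm ig_{is},\qquad Z_{ls}=k^{-1/2}\sum_i\epsilon_{li}\eta_{is}.$$
Gaussian moments are polynomials in the covariance. Hence, given $A$, the moments of $V$ equal those of $Z$ plus independent $N(0,9)$ entries. This added noise does not affect cumulants that involve $\vartheta$.

Let $\kappa_\alpha=\kappa(\vartheta,Z_\alpha)$, computed *without* conditioning on $\|A\|\le3$. That event fails with probability $e^{-\Omega(n)}$, so each cumulant changes by at most $n^{O(D)}e^{-\Omega(n)}$. The hypotheses give $D\le\sqrt n$ and $p\le n^3$, so the total change is negligible. Apply the correlation bound for each mask, and then Cauchy–Schwarz over the masks. It remains to prove
$$\sum_{|\alpha|\le D}\rho^{|\mathrm{supp}\,\alpha|}\kappa_\alpha^2=O(1/n).\tag{11}$$

The next bound is of a known type for sampling without replacement [22].

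**Lemma 12.** *If $b\le D$ and the indices $i_1,\dots,i_b$ take $j$ distinct values, then $|\kappa(x_{i_1},\dots,x_{i_b})|\le D^{O(b)}q\,n^{1-j}$.*

*Proof.* By total cumulance given $S$, it suffices to treat the indicators $I_i=\mathbf 1\{i\in S\}$. We prove the bound for them with constant $(2D^2)^{b-1}(b-1)!$, by induction on $b$. The case $b=1$ is clear.

If an index repeats, then $I_i^2=I_i$ and the product formula give
$$\kappa(I_i,I_i,R)=\kappa(I_i,R)-\sum_{R=R_1\sqcup R_2}\kappa(I_i,R_1)\,\kappa(I_i,R_2).$$
In each product, the two counts of distinct indices sum to at least $j+1$. By induction, the bound holds with constant $(2D^2)^{b-2}\,b\,(b-2)!$.

If all indices are distinct, use $\sum_i\kappa(I_i,R)=0$, which holds because $\sum_iI_i=k$. By symmetry, the cumulant equals $-(b-1)/(n-b+1)$ times one with a repeated index. This factor has magnitude at most $2b/n$, which closes the induction. ∎

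View $\alpha$ as a bipartite multigraph between rows and samples. Let it have $e$ edges, $v$ samples, and $r$ rows outside $\{1,2,3,4\}$. Call one of these $r$ rows *private* if it meets only one sample, and let $r_1$ be the number of private rows. Observing a private row costs only one factor $\rho$, so we need an extra saving for it.

**Lemma 13.** *If $\kappa_\alpha\ne0$, then $e\ge4v$, $\ r\le(e-4)/2$ and $|\mathrm{supp}\,\alpha|\ge4+2r-r_1$. Moreover,*
$$|\kappa_\alpha|\le D^{O(e)}\,n^{1/2}\,k^{-e/2}\,q^{\,v+r_1/2}.$$

*Proof.* By sign symmetry, rows $1,\dots,4$ have odd degree, and all other vertices have even degree. This gives the bounds on $r$ and on the support. Cumulants of the $\eta_{is}$ of order at most three vanish. By the product formula, every sample therefore has degree at least four.

Every sample meets a non-private row, since otherwise its entries are independent of the other arguments. By parity, it has at least two non-private edges.

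Apply total cumulance, conditioning on everything except the private rows of $\epsilon$. The edges of each private row are grouped into blocks of even sizes $b$. A block at sample $s$ becomes the single argument $c_bk^{-b/2}\sum_i\eta_{is}^b$, where $|c_b|\le D^{O(b)}$ is a cumulant of a uniform sign. The sum $\sum_ix_{is}^b=k$ is constant and may be subtracted. We thus replace $\sum_i\eta_{is}^b$ by
$$\sum_i(\eta_{is}^b-x_{is}^b)=\sum_i\sum_{a=0}^{b-1}\mathrm i\,g_{is}\,\eta_{is}^a\,x_{is}^{b-1-a}.$$
Each private row now contributes at least one explicit factor $g$.

Every argument, including $\vartheta$, is a sum over one label $i$ of products of variables with that label. Expand by the product formula, which involves $D^{O(e)}$ partitions. A block with nonzero cumulant is of one of two kinds:

- A *sign block* consists of $b$ copies of a single $\epsilon_{li}$. Its cumulant has magnitude at most $D^{O(b)}$.
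- A *sample block* consists of $b\ge2$ variables from one sample, with $j$ distinct labels. Its cumulant has magnitude at most $D^{O(b)}q\,n^{1-j}$. This is immediate for $b=2$. For $b\ge3$, the block has no explicit $g$, and its cumulant is that of the corresponding $x$'s, so Lemma 12 applies.

Fix the partition and the pattern of equal labels in each block. Traverse the connected structure starting from $\vartheta$. There are $n$ choices for the first label and at most $n^{j-1}$ further choices at each block. The sum over labels is therefore at most $D^{O(e)}nq^N$, where $N$ is the number of sample blocks.

Consider a sample with $t$ private rows. Its explicit $g$'s occupy at least $t/2$ blocks of size two. If it also has a larger block, it has at least $1+t/2$ blocks. Otherwise all its blocks have size two, and its degree is at least $2t+2$, so it has at least $t+1$ blocks. Hence $N\ge v+r_1/2$. Restoring the factor $n^{-1/2}k^{-e/2}$ completes the proof. ∎

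**Summation.** There are $D^{O(e)}$ shapes with $e$ edges, and each has at most $n^rp^v$ embeddings. We use $q\le\rho$, $\ n\rho^2\ge1$ and $pq^2\theta^{-4}=p\rho^4/k^2$. By Lemma 13, one shape contributes to (11) at most
$$D^{O(e)}\,n\rho^4(n\rho^2)^rk^{-e}(pq^2)^v\le\frac{D^{O(e)}}n\Big(\frac{p\rho^4}{k^2}\Big)^v\theta^{-(e-4v)}\le\frac{D^{O(e)-Ce/4}}n .$$
For large $C$, the sum over all shapes is $O(1/n)$. This proves (11). Consequently,
$$\mathbb E(f-\vartheta)^2\ge\mathbb E\vartheta^2-\frac{(\mathbb Ef\vartheta)^2}{\mathbb Ef^2}\ge1-O(1/n).\qquad∎$$
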